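# INVISIBLE INCLUSIONS IN INCOMPRESSIBLE ELASTICITY IMAGING FROM ONE INTERIOR DISPLACEMENT FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that one static displacement field, measured exactly throughout an incompressible elastic body, need not determine the shear modulus, even if the boundary traction is known and the modulus is known outside an arbitrarily small ball. In two and three dimensions, we give a cubic deformation of a homogeneous body that is left unchanged by an infinite-dimensional family of compactly supported inclusions. The inclusions have any prescribed finite smoothness, and each has both stiffer and softer parts. In plane strain, every boundary load with a nonrigid response admits a modulus with such a family. In three dimensions, the same holds for experiments that are axisymmetric, have a mirror plane perpendicular to the axis, and produce a nonzero strain at the center. These include uniform compression. Consequently, the modified output least-squares, the energy output least-squares, and the displacement-based output least-squares formulations can all miss an inclusion when the data are exact.

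**Keywords.** Elasticity imaging; Saddle point problems; Parameter identification; Nonuniqueness; Degenerate hyperbolic equations.

## 1. INTRODUCTION

Elasticity imaging looks for tumors by deforming tissue, recording the displacement inside it, and computing the stiffness that explains the record. Soft tissue is usually modeled as incompressible. In a domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, the displacement $u$ and the pressure $p$ then satisfy

$$-\nabla\cdot\big(2\mu\,\varepsilon(u)+pI\big)=f,\qquad \operatorname{div}u=0, \tag{1.1}$$

where $\varepsilon(u)$ is the symmetric gradient and $\mu$ is the shear modulus. The case $d=2$ is plane strain. The displacement can be measured, whereas the pressure cannot.

Babaniyi, Jadamba, Khan, Richards, Sama, and Tammer [6] studied three objectives for recovering $\mu$: the output least-squares (OLS), the modified output least-squares (MOLS), and the energy output least-squares (EOLS). They proved that the MOLS is convex, and they ran reconstructions from one plane strain compression of a phantom with a calibration pad. Convexity makes a global minimizer accessible, but it does not say that this minimizer is the true modulus. We therefore ask: *if the modulus is known near the boundary, does one interior displacement field determine it?*

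Without calibration, the answer is known to be negative. Barbone and Bamber [7] observed that the plane strain equation for $\mu$ is hyperbolic, with the principal strain lines as characteristics. Its solutions contain arbitrary functions, which boundary information is meant to fix. Two suitably independent fields reduce the ambiguity to finitely many constants [8, 1]. Stability under nondegeneracy conditions on the strains is studied in [4, 15].

Related problems suggest that calibration should suffice. For a scalar elliptic equation in the plane, one solution with suitable boundary data determines a regular coefficient that is known on the boundary [2]. For the Lamé system with known first Lamé parameter, one field stably determines $\mu$, and the load can be chosen independently of the material [11]; see also [3]. The neutral inclusions of composite theory [13] do not give counterexamples, because they preserve only the field outside the inclusion.

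### 1.1. Main contributions.

We show that calibration does not suffice. We call a compactly supported change of the modulus *invisible* if it changes neither the displacement, at any point, nor the stress near the boundary. The following results hold for every finite order of smoothness.

1. A homogeneous body in two or three dimensions, under an explicit cubic deformation, has an infinite-dimensional space of invisible inclusions in any prescribed open subset. The resulting moduli can have any contrast $\max\mu/\min\mu$ (Theorem 3.2).
2. In plane strain, no boundary load identifies all moduli. For every load with a nonrigid response, a smooth modulus can be altered in a small disc so that it has an infinite-dimensional space of invisible inclusions (Theorem 5.1).
3. The same conclusion holds for symmetric experiments with nonzero central strain in both dimensions, and there it persists under small smooth symmetric perturbations of the modulus (Theorem 4.1). Symmetry means two mirror lines if $d=2$. If $d=3$, it means axial symmetry without swirl and a perpendicular mirror plane.
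4. The MOLS, the EOLS, and the OLS without pressure data cannot detect these inclusions (Corollary 6.1).

All the examples come from one criterion, Theorem 3.1. It concerns two zeros of the strain around which the principal strain lines close up, so that these characteristics never reach the calibrated region. The difficulty is to obtain a regular solution at the two zeros, where the equation ceases to be strictly hyperbolic. To our knowledge, compactly supported invisible inclusions in a homogeneous body without cavities have not been constructed before.

Section 2 fixes the setting. Section 3 proves the criterion and treats homogeneous tissue. Sections 4 and 5 deal with symmetric loads and arbitrary plane loads. Section 6 returns to the three optimization formulations.

## 2. INVERSE PROBLEM FORMULATION

Let $\Omega$ be a bounded Lipschitz domain. Let $V$ be a closed space with $H^1_0(\Omega)^d\subset V\subset H^1(\Omega)^d$ that contains no nonzero rigid motion, and let $V_0$ be its divergence-free subspace. A *modulus* is a function in $L^\infty(\Omega)$ with a positive lower bound. A *load* consists of $f\in V^*$, which includes any applied traction, and a divergence-free $g\in H^1(\Omega)^d$. By Korn's inequality, there is a unique $u=u(\mu)\in g+V_0$ such that

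$$\int_\Omega 2\mu\,\varepsilon(u)\cdot\varepsilon(v)=f(v),\quad\text{for every } v\in V_0. \tag{2.1}$$

This is the displacement in the saddle point formulation of (1.1). It is smooth in any open set where $\mu$ is smooth and $f$ vanishes.

**Definition 2.1.** Let $u$ be smooth in an open set $\omega$, and let $k\ge1$. We denote by $\mathcal N_k(u,\omega)$ the space of all $h\in C_c^k(\omega)$ for which there is $q\in C^k_c(\omega)$ with

$$\nabla\cdot\big(2h\,\varepsilon(u)+qI\big)=0. \tag{2.2}$$

**Lemma 2.1.** *Let $u=u(\mu)$, $\omega\subset\Omega$, and $h\in\mathcal N_k(u,\omega)$.*

*(i) If $\mu+h$ is a modulus, then $u(\mu+h)=u(\mu)$. With the pressure $p+q$, the stress is unchanged outside a compact subset of $\omega$.*

*(ii) We have $\int h|\varepsilon(u)|^2=0$.*

*(iii) If $q=0$, then $h\,\varepsilon(u)=0$.*

*Proof.* By (2.2), $\int h\,\varepsilon(u)\cdot\varepsilon(v)=0$ for every divergence-free $v\in H^1(\Omega)^d$. This gives (i), and the choice $v=u$ gives (ii). If $q=0$, then $\varepsilon(u)\nabla h+h\nabla\cdot\varepsilon(u)=0$. The Lipschitz function $|h|$ satisfies the same equation, and testing with $u$ yields $\int|h||\varepsilon(u)|^2=0$. □

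Part (iii) is the type of argument used in [2, 11]. It fails when the pressure is unknown.

We write points as $\mathbf x=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. The index $1$ refers to $x$, and the index $2$ to the first component of $y$. An object is called *symmetric* if it is invariant under $x\mapsto-x$ and under all orthogonal maps of $y$, acting in the natural way on vector fields.

**Definition 2.2.** Let $u$ be smooth and symmetric near $\Sigma=[-x_0,x_0]\times\{0\}$, where $x_0>0$, and put $\varepsilon=\varepsilon(u)$. We call $\Sigma$ a *trapping segment* if the restriction of $\varepsilon_{11}-\varepsilon_{22}$ to the $x$-axis is nonzero for $|x|<x_0$, has a simple zero at $x_0$, and

$$\beta:=\frac{2\,\partial_2\varepsilon_{12}}{\partial_1(\varepsilon_{11}-\varepsilon_{22})}(x_0,0)\in(0,2). \tag{2.3}$$

In the terminology of [9], condition (2.3) makes the endpoints singularities of lemon type for the principal directions. The existence of a trapping segment is preserved when $u$ is rescaled or multiplied by a nonzero constant. It is also preserved under smooth symmetric perturbations of $u$ that are small in $C^2$.

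## 3. CONSTRUCTION OF INVISIBLE INCLUSIONS

### 3.1. A degenerate hyperbolic equation.

We first solve the equation to which (2.2) will be reduced.

**Proposition 3.1.** *Let the operator*

$$P=\partial_t^2-\nu\,\partial_t\partial_Y-\gamma Y\partial_Y^2+b_1\partial_t+b_2\partial_Y+b_0 \tag{3.1}$$

*have smooth coefficients near $[0,1]\times\{0\}\subset\mathbb R^2$. Assume that, for some $\beta\in(0,2)$,*

$$\nu(0,0)=0,\quad \partial_t\nu(0,0)=\frac1\beta,\quad\gamma(0,0)=1,\quad \nu(t,0)>0\ \text{ for }0<t\le1. \tag{3.2}$$

*Then, for every $k\geq2$ and every sufficiently small $\tau>0$, the equation $Ph=0$ has infinitely many linearly independent $C^k$ solutions on $[-\tau,1]\times[0,\tau]$ that vanish for $t\le-\tau/2$ and for $Y\ge\tau/2$.*

*Proof.* We construct a solution to high order along $Y=0$ and then remove the error by a sum of exact solutions, each supported away from the origin.

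*Step 1: The characteristic speeds.* For small $\tau$, the function $R=(\nu^2+4\gamma Y)^{1/2}$ is comparable to $(t^2+Y)^{1/2}$ on the rectangle. Hence $P$ is strictly hyperbolic there, except at the origin. Its characteristic speeds are

$$\lambda_\pm=\frac{-\nu\pm R}{2},\qquad\text{and}\qquad (R\pm\nu)\lambda_\pm=\pm2\gamma Y.$$

Since $|\partial_t^i\partial_Y^jR^2|\le CR^{2-i-2j}$ and $|\partial_t^i\partial_Y^j\nu|\le CR^{1-i-2j}$, we have

$$|\partial_t^i\partial_Y^j\lambda_\pm|\le CR^{1-i-2j},\qquad|\partial_t^i\partial_Y^jR^{-1}|\le CR^{-1-i-2j}, \tag{3.3}$$

with constants depending on $i$ and $j$.

Fix $\beta'$ with $\max(1,\beta)<\beta'<2$. For a small $t_0>0$ and then a small $\tau\le t_0$, we have

$$0\le-\lambda_-\le\frac{\beta'Y}{|t|}\quad(t<0),\qquad 0\le\lambda_+\le\frac{\beta'Y}{t}\quad(0<t\le t_0). \tag{3.4}$$

To see this, let $\pm$ be the sign of $t$. If $Y\le|t|^{3/2}$, then $R\pm\nu\ge\pm2\nu=2|t|/\beta+o(|t|)$. If $Y>|t|^{3/2}$, then $\nu=o(\sqrt Y)$, and so $R\pm\nu\ge\sqrt Y\ge|t|^{3/4}$. In both cases $R\pm\nu\ge2\gamma|t|/\beta'$, which proves (3.4). We also have $\lambda_+\ge0$ for $t\le0$, and $|\lambda_+|\le CY$ for $t\ge t_0$.

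*Step 2: Two bounding characteristics.* For $0<\rho<\tau/2$, let $\overline Y$ solve $\dot Y=\lambda_+$ with $Y(-\rho)=\rho^2$. By (3.3), the function $(\overline Y+\rho^2)^{1/2}$ has a bounded derivative on $[-\rho,\rho]$, so $\overline Y\le C\rho^2$ there. By (3.4), $\overline Y\le C\rho^2(t/\rho)^{\beta'}$ on $[\rho,t_0]$. Gronwall's inequality on $[t_0,1]$ now gives

$$0<\overline Y\le C\rho^{2-\beta'}\quad\text{on }[-\rho,1].$$

We fix $\rho$ so small that $\overline Y<\tau/2$.

For $0<\delta<\rho^2$, let $Y_\delta$ solve $\dot Y=\lambda_-$ with $Y(-\rho)=\delta$. If it reaches zero, we continue it by zero. By (3.4), $Y_\delta(t)\ge\delta|t|^{\beta'}$ for $t<0$. Put

$$s=(\delta/L^2)^{1/(2-\beta')},$$

where $L\geq1$ is a large constant. Then $s<\rho$ and $Y_\delta(-s)\ge L^2s^2$. On $[-s,s]$, the derivative of $(Y_\delta+s^2)^{1/2}$ is bounded independently of $\delta$ and $L$. Thus $Y_\delta\ge s^2$ on this interval if $L$ is large enough. Consequently,

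$$R\ge c\,(|t|+s)\quad\text{on }D_\delta:=\{-\rho\le t\le1,\ Y_\delta(t)\le Y\le\overline Y(t)\}. \tag{3.5}$$

*Step 3: A solution with polynomial bounds.* Put $I=(-\rho,-\rho/2)$, and let $F$ be smooth and supported in $I\times[\delta,\rho^2]$. We claim that $Pw=F$ has a smooth solution on the rectangle, supported in $D_\delta$, such that

$$\|w\|_{C^k}\le C\delta^{-N_k}\|F\|_{C^k}, \tag{3.6}$$

where $C$ and $N_k$ do not depend on $\delta$ or $F$.

The support of $F$ lies in $D_\delta$, and $P$ is strictly hyperbolic near $D_\delta$. By modifying the coefficients away from $D_\delta$, we obtain a smooth strictly hyperbolic operator on $[-\rho,1]\times\mathbb R$. We solve its Cauchy problem with zero data at $t=-\rho$. The solution is supported between the two bounding characteristics. On the part of $Y=0$ that belongs to $D_\delta$, we have $t>0$, and hence

$$\lambda_+=0,\qquad\lambda_-<0. \tag{3.7}$$

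In particular, the lower characteristic cannot return from $Y<0$. The restriction $w$ of the solution to $Y\ge0$ is therefore supported in $D_\delta$ and solves $Pw=F$.

To prove (3.6), set $D_\pm=\partial_t+\lambda_\pm\partial_Y$ and $v_\pm=D_\pm w$. Then $w_Y=(v_+-v_-)/R$, $w_t=v_+-\lambda_+w_Y$, and

$$D_\mp v_\pm=F+(D_\mp\lambda_\pm-b_2)w_Y-b_1w_t-b_0w.$$

Thus $\mathbf v=(w,v_+,v_-)$ satisfies

$$\partial_t\mathbf v+\Lambda\partial_Y\mathbf v=\mathbf B\mathbf v+(0,F,F),\qquad\Lambda=\operatorname{diag}(\lambda_+,\lambda_-,\lambda_+), \tag{3.8}$$

where $|\partial_t^i\partial_Y^j\mathbf B|\le CR^{-1-i-2j}$ by (3.3). Define

$$\mathcal E(t)=\sum_{j=0}^k s^{2j}\sup_{Y\ge0}|\partial_Y^j\mathbf v(t,Y)|.$$

We differentiate (3.8) $j$ times in $Y$, $j\le k$, and multiply by $s^{2j}$. The terms containing $\partial_Y^i\Lambda$ with $i\ge1$ are bounded by $CR^{-1}(s/R)^{2i-2}\mathcal E$. Those containing $\partial_Y^i\mathbf B$ are bounded by $CR^{-1}(s/R)^{2i}\mathcal E$.

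By (3.7), a backward characteristic can leave $D_\delta$ only at a point where $w$ vanishes to infinite order. Integrating each component along its characteristic and using (3.5), we obtain

$$\mathcal E(t)\le C\|F\|_{C^k}+C_k\int_{-\rho}^t\frac{\mathcal E(t')}{|t'|+s}\,dt'.$$

Gronwall's inequality gives $\mathcal E\le Cs^{-2C_k}\|F\|_{C^k}$. Derivatives involving $t$ are recovered from (3.8) at the cost of a fixed power of $s^{-1}$. Since $s$ is a constant multiple of a fixed power of $\delta$, estimate (3.6) follows.

*Step 4: An approximate solution.* Fix an integer $N>N_k+k$. For $j<N$, the Taylor coefficient of $Y^j$ in $P\big(\sum_{i=0}^Nh_i(t)Y^i\big)$ is

$$(j+1)\big[-\nu h_{j+1}'+(b_2-j\gamma)h_{j+1}\big]_{Y=0}+L_j(h_0,\dots,h_j), \tag{3.9}$$

where $L_j$ is a linear differential operator. On $\bar I$ we have $\nu(t,0)\ne0$.

Suppose that $h_0,\dots,h_j\in C_c^\infty(I)$. Setting (3.9) equal to zero determines a unique $h_{j+1}$ that vanishes near the left endpoint of $I$. Near the right endpoint, it solves a homogeneous first-order equation. It therefore belongs to $C_c^\infty(I)$ if one linear condition holds.

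By induction, there is a subspace $\mathcal H\subset C_c^\infty(I)$ of codimension at most $N$ such that every $h_0\in\mathcal H$ produces $h_1,\dots,h_N\in C_c^\infty(I)$. Choose a smooth cutoff $\chi$ that equals one near $0$ and is supported in $Y<\rho^2$, and put

$$h^a=\chi(Y)\sum_{j=0}^Nh_j(t)Y^j,\qquad F=Ph^a.$$

Then $F$ is supported in $I\times[0,\rho^2]$ and vanishes to order $N$ at $Y=0$.

*Step 5: Removal of the error.* A dyadic partition of unity in $Y$ gives $F=\sum_\delta F_\delta$, where $\delta<\rho^2$ runs over powers of $2$, the function $F_\delta$ is supported in $\delta\le Y\le4\delta$, and $\|F_\delta\|_{C^k}\le C\delta^{N-k}$. Let $w_\delta$ be the corresponding solutions from Step 3. By (3.6), the series in

$$h=h^a-\sum_\delta w_\delta$$

converges in $C^k$. Hence $Ph=0$, and $h$ has the required support. Each $w_\delta$ vanishes on $\{t\le0,\ Y=0\}$, so $h(t,0)=h_0(t)$ on $I$. Since $\mathcal H$ is infinite-dimensional, the assertion follows. □

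### 3.2. A criterion for invisibility.

The next result is the source of all our examples.

**Theorem 3.1.** *Let $\Sigma$ be a trapping segment of a field $u$, and let $\omega$ be an open neighborhood of $\Sigma$ in which $u$ is smooth. Then $\mathcal N_k(u,\omega)$ is infinite-dimensional for every $k\ge1$.*

*Proof.* We may assume that $k\ge2$ and $x_0=1$. Put $X=x^2$ and $Y=|y|^2$. Smooth even functions are smooth functions of the squared variables [14]. Therefore $u=(xa,yb)$ near $\Sigma$, where $a$ and $b$ are smooth functions of $(X,Y)$ near $[0,1]\times\{0\}$. Likewise, $\nabla\cdot\varepsilon(u)=2(xc_1,yc_2)$ with smooth $c_1,c_2$. Set

$$m=a_Y+b_X,\qquad n=a+2Xa_X-b-2Yb_Y.$$

On the axis, $n=\varepsilon_{11}-\varepsilon_{22}$, and (2.3) reads $\beta=m/n_X$ at $(1,0)$. Replacing $u$ by $-u$ if necessary, we have $n(X,0)<0$ for $0\le X<1$, and $m,n_X>0$ at $(1,0)$.

For $h=h(X,Y)$, a direct computation gives $\nabla\cdot(h\,\varepsilon(u))=2(x\,\mathcal U,y\,\mathcal V)$, where

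$$\mathcal U=(a+2Xa_X)h_X+mYh_Y+c_1h,\qquad\mathcal V=mXh_X+(b+2Yb_Y)h_Y+c_2h.$$

Thus (2.2) holds if $q_X=-2\mathcal U$ and $q_Y=-2\mathcal V$. The compatibility condition $\mathcal V_X-\mathcal U_Y=0$ is a linear equation for $h$ with smooth coefficients and principal part

$$mXh_{XX}-nh_{XY}-mYh_{YY}.$$

Choose $K>0$ so large that $mX-Kn>0$ on $[0,1]\times\{0\}$, and replace $X$ by $t=1-X-KY$. After division by $e=mX-Kn-K^2mY$, the equation takes the form $Ph=0$, with $P$ as in (3.1) and

$$\nu=-\frac{n+2KmY}{e},\qquad\gamma=\frac me.$$

These coefficients satisfy (3.2). We take the solutions from Proposition 3.1, restrict them to $X,Y\ge0$, and extend them by zero to the whole quadrant. They still span an infinite-dimensional space, because their traces on $Y=0$ do.

The closed form $-2(\mathcal U\,dX+\mathcal V\,dY)$ has a primitive $q$ on the quadrant. We normalize it to vanish on the connected set $\{X+KY>1+\tau/2\}\cup\{Y>\tau/2\}$. As functions of $(x,y)$, both $h$ and $q$ belong to $C_c^k(\omega)$ when $\tau$ is small. □

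### 3.3. Homogeneous tissue.

**Theorem 3.2.** *Let $d\in\{2,3\}$, and let $\omega\subset\Omega$ be nonempty and open. There is a cubic polynomial solution $u$ of (1.1), with $\mu=1$ and $f=0$, such that $\mathcal N_k(u,\omega)$ is infinite-dimensional for every $k\ge1$.*

*Prescribe $u$ as the boundary displacement. For every $k\geq1$ and $\kappa>1$, there is a $C^k$ modulus $\mu$, equal to one outside a compact subset of $\omega$ and with $\max\mu/\min\mu=\kappa$, that gives the same displacement and boundary traction as the homogeneous body.*

*Proof.* Consider

$$u=\left(x\Big(\frac{x^2}{3}+\frac{d+1}{d-1}|y|^2-1\Big),\ \frac{y}{d-1}\big(1-x^2-|y|^2\big)\right),\qquad p=(d+2)\Big(\frac{|y|^2}{d-1}-x^2\Big). \tag{3.10}$$

Then $\operatorname{div}u=0$ and $\Delta u+\nabla p=0$. In the notation of the preceding proof,

$$m=\frac d{d-1},\qquad n(X,0)=\frac d{d-1}(X-1).$$

Hence $[-1,1]\times\{0\}$ is a trapping segment with $\beta=1$. We move it into $\omega$ by a dilation and a translation and apply Theorem 3.1.

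Let $h\ne0$ belong to $\mathcal N_k(u,\omega)$. The polynomial $\varepsilon(u)$ vanishes only on a null set, so $h$ changes sign by Lemma 2.1(ii). As $s$ increases from $0$ to $1/\max(-h)$, the contrast of $1+sh$ increases continuously from $1$ to infinity. Lemma 2.1(i) finishes the proof. □

**Remark 3.1.** Theorem 3.1 does not use incompressibility. With $u$ and $p$ from (3.10), choose a symmetric polynomial $\Pi$ such that $\Delta\Pi=p+C$ is positive near the segment. Then $u_\lambda=u+(\lambda+2)^{-1}\nabla\Pi$ solves the Lamé system with constant parameters $(\lambda,1)$, and it has a trapping segment when $\lambda$ is large. For small solutions $(h,q)$ of (2.2) supported near that segment, the parameters $(\lambda+q/\operatorname{div}u_\lambda,\,1+h)$ produce the same field. Thus invisibility also occurs in nearly incompressible media when both Lamé parameters are unknown.

## 4. INVISIBLE INCLUSIONS UNDER SYMMETRIC LOADS

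We now show that a trapping segment can arise under uniform compression. It appears inside a ball that is separated from the surrounding tissue by a thin soft layer. We begin with a standard uniqueness fact.

**Lemma 4.1.** *Let $v$ solve (1.1) in $\mathbb R^d$, with $f=0$ and a smooth modulus bounded between positive constants. If $\varepsilon(v)\in L^2(\mathbb R^d)$, then $\varepsilon(v)=0$.*

*Proof.* Put $A_L=\{L<|\mathbf x|<2L\}$. By Korn's inequality, there is a rigid motion $v_L$ with $\|v-v_L\|_{L^2(A_L)}\le CL\|\varepsilon(v)\|_{L^2(A_L)}$. We cut off $v-v_L$ across $A_L$ and correct the divergence there by the Bogovskii operator. Testing with the resulting field gives $\int_{|\mathbf x|<L}|\varepsilon(v)|^2\le C\int_{A_L}|\varepsilon(v)|^2$, and the right-hand side tends to zero. □

Let $E=\operatorname{diag}\big(1,-\tfrac1{d-1}I_{d-1}\big)$.

**Lemma 4.2.** *For $d\in\{2,3\}$, there are a smooth positive radial function $M$, equal to one outside a ball, and a smooth symmetric solution $u_*$ of (1.1) in $\mathbb R^d$, with $\mu=M$ and $f=0$, that has a trapping segment. Moreover, $\varepsilon(u_*)-E$ and the pressure are $O(|\mathbf x|^{-d})$ at infinity, with the corresponding decay of all derivatives.*

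*Proof.* Write $\mathbf x=r\xi$ with $|\xi|=1$. Let $H=\xi\cdot E\xi$, and let $\nabla'$ be the gradient on the unit sphere. We seek the displacement and the traction on spheres in the forms

$$U(r)H\xi+W(r)\nabla'H\qquad\text{and}\qquad T(r)H\xi+S(r)\nabla'H.$$

With $p=(T-2MU')H$, equations (1.1) become the usual system for radially stratified Stokes flow (see [12] for $d=3$):

$$\begin{aligned}rU'&=2dW-(d-1)U,& rW'&=W-U+rS/M,\\ rT'&=2d(S-MU'),& rS'&=-dS-T+2MU'-2M\big(U-(d+2)W\big)/r.\end{aligned}\tag{4.1}$$

For constant $M$, there are four solutions with $U=r^j$. Their values of $(U,W,T/M,S/M)$ at $r=1$ are as follows.

| | $j=1$ | $j=3$ | $j=1-d$ | $j=-1-d$ |
|---|---|---|---|---|
| $d=2$ | $(1,\frac12,2,1)$ | $(1,1,0,3)$ | $(1,0,-4,1)$ | $(1,-\frac12,-6,3)$ |
| $d=3$ | $(1,\frac12,2,1)$ | $(1,\frac56,-1,\frac83)$ | $(1,0,-6,1)$ | $(1,-\frac13,-8,\frac83)$ |

The first mode is $E\mathbf x$, and the second is a cubic polynomial. We take $M$ constant near the origin, so these two modes generate a two-dimensional space of regular solutions.

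On the positive $x$-axis, $\varepsilon_{11}-\varepsilon_{22}=\frac d{d-1}U'$. At a zero $r_0$ of $U'$, we have $2\partial_2\varepsilon_{12}=-\frac{2d}{d-1}\,S/(Mr_0)$. Hence there is a trapping segment if

$$U'>0\ \text{ on }[0,r_0),\qquad U'(r_0)=0,\qquad0<\frac{S(r_0)}{M(r_0)}<-r_0U''(r_0). \tag{4.2}$$

*The core.* We first choose $M$ on $[0,1]$, equal to one near $r=1$, so that the regular solutions with $S(1)=0$ form a line spanned by a solution satisfying (4.2) with $r_0<1$.

For $d=3$, take $M=1$. Then $U=r-\frac38r^3$ and $S=1-r^2$. Thus $r_0^2=\frac89$, $S(r_0)=\frac19$, and $-r_0U''(r_0)=2$.

For $d=2$, take $M=(1-\theta)/(1+\theta)$ for $r<\frac12$ and $M=1$ for $\frac12<r\le1$, with a small $\theta>0$. In the inner disc, let $U=U_+:=r-cr^3$. The combination of decaying modes with the same value and derivative at $r=\frac12$ is

$$U_-=\Big(\frac12-\frac{3c}{16}\Big)r^{-1}+\frac{c-2}{32}\,r^{-3}.$$

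By the table, $(T,S)=\pm M(3U/r-U',U')$, with the plus sign for growing modes and the minus sign for decaying ones. Continuity of $(U,W,T,S)$ therefore gives

$$(1+\theta)U=U_++\theta U_-,\qquad(1+\theta)S=U_+'-\theta U_-'\qquad\text{for }r>\tfrac12.$$

The condition $S(1)=0$ determines $c$. As $\theta\to0$, we have $c\to\frac13$ and $U_-'(1)\to-\frac9{32}$. Consequently, $(1+\theta)U'(1)=2\theta U_-'(1)<0$ for small $\theta$.

Both $U'$ and $S$ tend to $1-r^2$, uniformly on $[0,1]$ and in $C^1$ near $r=1$. So $U'$ has exactly one zero $r_0$ in $(0,1)$, and $r_0\to1$. Since $S$ decreases strictly to $S(1)=0$ near $r=1$, the value $S(r_0)$ is positive and tends to zero, while $-r_0U''(r_0)\to2$. This proves (4.2) for small $\theta$. We fix such a $\theta$ and smooth the jump of $M$ in a short interval. By continuous dependence in (4.1), the required properties persist.

*The soft layer.* On $[1,1+e]$, choose a smooth $M$ with $0<M\le1$, equal to one near both endpoints, and with $\int_1^{1+e}M^{-1}dr=\varkappa$. Put $M=1$ for $r\geq 1+e$. The only coefficient in (4.1) that is not uniformly bounded is $1/M$. For fixed $\varkappa$ and $e\to0$, the transfer map across the layer therefore tends to

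$$(U,W,T,S)\mapsto(U,W+\varkappa S,T,S).$$

By the table, the mode $r^3$ is absent outside the layer exactly when

$$\mathcal L:=T-2S+2(d+1)(U-2W)/r$$

vanishes at $r=1+e$. On the space of regular solutions, the functional $\varkappa^{-1}\mathcal L(1+e)$ tends to $-4(d+1)S(1)$ as first $e\to0$ and then $\varkappa\to\infty$. For suitable $\varkappa$ and $e$, its kernel thus contains a solution satisfying (4.2).

Outside the layer, this solution is a combination of $E\mathbf x$ and the two decaying modes. The coefficient of $E\mathbf x$ is nonzero by Lemma 4.1. Dividing by it gives $u_*$. □

**Theorem 4.1.** *Let $d\in\{2,3\}$, and let $\Omega$, $V$, the load, and the modulus $\mu_0$ be symmetric. Let $B\subset\Omega$ be a ball centered at the origin in which $\mu_0$ is smooth and $f=0$. Assume that $\varepsilon(u(\mu_0))(0)\ne0$, and put $\mu_\eta=\mu_0M(\cdot/\eta)$.*

*For all sufficiently small $\eta>0$, the space $\mathcal N_k(u(\mu_\eta),B)$ is infinite-dimensional for every $k\ge1$. The same holds for every symmetric modulus that is smooth in $B$ and differs from $\mu_\eta$ by a function sufficiently small in $L^\infty(\Omega)$ and $C^2(\bar B)$.*

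*Proof.* By uniqueness, all these displacements are symmetric. In particular, $\varepsilon(u(\mu_0))(0)=e_0E$ with $e_0\ne0$. Subtracting the two versions of (2.1) gives

$$\|\varepsilon(u(\mu_\eta))-\varepsilon(u(\mu_0))\|_{L^2(\Omega)}\le C\eta^{d/2}.$$

By Korn's inequality and interior regularity, the fields $\eta^{-1}u(\mu_\eta)(\eta\,\cdot)$ are precompact in $C^\infty_{\rm loc}(\mathbb R^d)$ modulo rigid motions. Every limit solves (1.1) with modulus $M$, and its strain differs from $e_0E$ by an $L^2$ function. By Lemma 4.1, this strain is $e_0\varepsilon(u_*)$.

Hence $u(\mu_\eta)$ has a trapping segment in $B$ for small $\eta$. By the energy estimate and interior Schauder estimates, this remains true for the nearby moduli in the statement. Theorem 3.1 applies. □

For example, one may take a rectangle or a circular cylinder with $\mu_0=1$ and the uniform compression $g=-E\mathbf x$ prescribed on the boundary.

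## 5. INVISIBLE INCLUSIONS UNDER ARBITRARY PLANE LOADS

In the plane, the symmetry assumption can be removed by joining $u_*$ exactly to a given deformation. The strategy, gluing across an annulus and absorbing finitely many obstructions in the exterior solution, is borrowed from Corvino [10].

Put $\Box=\frac12(\partial_y^2-\partial_x^2)$. In a disc, a divergence-free displacement and a divergence-free symmetric stress have potentials $Z=(\psi,\Phi)$:

$$u=(\psi_y,-\psi_x),\qquad\sigma=2\begin{pmatrix}\Phi_{yy}&-\Phi_{xy}\\-\Phi_{xy}&\Phi_{xx}\end{pmatrix}.$$

The trace-free part of $\sigma$ equals $2\mu\,\varepsilon(u)$ exactly when $\Box\Phi=\mu\psi_{xy}$ and $-\Phi_{xy}=\mu\Box\psi$. Where $\psi_{xy}\ne0$, this is equivalent to

$$\mathcal Q(Z):=\Box\Phi\,\Box\psi+\Phi_{xy}\psi_{xy}=0,\qquad\mu=\frac{\Box\Phi}{\psi_{xy}}. \tag{5.1}$$

These relations are unchanged if elements of $\mathcal P=\operatorname{span}\{1,x,y,x^2+y^2\}$ are added to the potentials. Such additions correspond to rigid motions and constant pressures.

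The uniform strain $E$ with $\mu=1$ has potentials $Z_0=(xy,\frac12(y^2-x^2))$. The derivative of $\mathcal Q$ at $Z_0$ is

$$\mathcal D(\psi,\Phi)=\Box\psi+\Phi_{xy}.$$

We write $B_r$ for the disc of radius $r$ about the origin and put $\mathcal A=B_2\setminus\bar B_1$.

**Lemma 5.1.** *For every integer $l\ge0$, the operator $\mathcal D$ maps $H_0^{l+2}(\mathcal A)^2$ onto the subspace of $H_0^l(\mathcal A)$ that is $L^2$-orthogonal to $\mathcal P$.*

*Proof.* The adjoint is $\mathcal D^*\phi=(\Box\phi,\phi_{xy})$. Every third derivative of $\phi$ is a linear combination of first derivatives of $\mathcal D^*\phi$. Hence $\ker\mathcal D^*$ consists of quadratic polynomials, and it equals $\mathcal P$.

On a bounded Lipschitz domain, Nečas's inequality $\|\phi\|_{H^j}\le C(\|\nabla\phi\|_{H^{j-1}}+\|\phi\|_{H^{j-1}})$ holds for every integer $j$; see [5]. Applying it three times, we get

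$$\|\phi\|_{H^{-l}}\le C\big(\|\mathcal D^*\phi\|_{H^{-l-2}}+\|\phi\|_{H^{-l-1}}\big).$$

Since $H^{-l}$ embeds compactly in $H^{-l-1}$, the range of $\mathcal D^*$ is closed. The closed range theorem gives the result. □

**Theorem 5.1.** *Let $d=2$, and fix any load and any modulus $\mu_0$. Let $B\subset\Omega$ be a disc in which $\mu_0$ is smooth, $f=0$, and $\varepsilon(u(\mu_0))$ is not identically zero.*

*For every $k\ge1$, there are a modulus $\mu$, of class $C^k$ in $B$ and equal to $\mu_0$ outside a compact subset of $B$, and an open set $\omega\subset B$, such that $\mathcal N_k(u(\mu),\omega)$ is infinite-dimensional.*

*Proof.* We choose coordinates centered at a point of $B$ where the strain is nonzero. After a rotation and a change of units, $\mu_0(0)=1$ and $\varepsilon(u(\mu_0))(0)=E$. For small $\eta>0$, we rescale displacements by $v\mapsto\eta^{-1}v(\eta\,\cdot)$ and stresses by $\sigma\mapsto\sigma(\eta\,\cdot)$. All potentials below refer to the rescaled variables and are normalized modulo $\mathcal P$.

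*The exterior solutions.* The potentials $Z^{\rm out}$ of $u(\mu_0)$ tend to $Z_0$ in $C^\infty(\bar B_3)$ as $\eta\to0$. Let $\phi_1,\dots,\phi_4$ be a basis of $\mathcal P$, and choose $\varphi_i\in C_c^\infty(B_{1/2})$ with $\int\varphi_i\phi_j=\delta_{ij}$. Define $v_i\in V_0$ by

$$\int_\Omega2\mu_0\,\varepsilon(v_i)\cdot\varepsilon(v)=\int_\Omega4\varphi_i(\cdot/\eta)\,\varepsilon_{12}(v),\quad\text{for every }v\in V_0.$$

For a suitable pressure $p_i$, the tensor

$$2\mu_0\,\varepsilon(v_i)+p_iI-2\varphi_i(\cdot/\eta)\begin{pmatrix}0&1\\1&0\end{pmatrix}$$

is divergence-free in $B$. Let $Z_i=(\psi_i,\Phi_i)$ be the potentials of $v_i$ and this tensor. Since $\|\varepsilon(v_i)\|_{L^2(\Omega)}\le C\eta$, Korn's inequality and interior regularity bound $Z_i$ in $C^\infty(\bar B_3)$ uniformly in $\eta$. Comparing off-diagonal entries gives

$$\mathcal DZ_i=\varphi_i+\big(1-\mu_0(\eta\,\cdot)\big)\Box\psi_i=\varphi_i+O(\eta). \tag{5.2}$$

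*The interior solution.* In the rescaled variables, let $Z^{\rm in}$ be the potentials of the solution $\eta u_*(\cdot/\eta)$, whose modulus is $M(\cdot/\eta)$. For small $\eta$, its trapping segment lies in $B_{1/2}$. By Lemma 4.2, $Z^{\rm in}\to Z_0$ in $C^\infty(\bar{\mathcal A})$.

*The gluing.* Let $\chi$ be smooth, equal to zero near $\bar B_1$ and to one near $\mathbb R^2\setminus B_2$. Put $l=k+2$. For $\zeta\in H_0^{l+2}(\mathcal A)^2$, extended by zero, and $c\in\mathbb R^4$, set

$$Z=(1-\chi)Z^{\rm in}+\chi\Big(Z^{\rm out}+\sum_ic_iZ_i\Big)+\zeta,\qquad\mathcal F_\eta(\zeta,c)=\mathcal Q(Z)|_{\mathcal A}.$$

When $\zeta=0$, the function $\mathcal Q(Z)$ vanishes near $\partial\mathcal A$. Since $H^l(\mathcal A)$ is an algebra, $\mathcal F_\eta$ is a quadratic polynomial map into $H_0^l(\mathcal A)$ with uniformly bounded coefficients. Moreover, $\mathcal F_\eta(0,0)\to0$, and $D_\zeta\mathcal F_\eta(0,0)\to\mathcal D$ in operator norm.

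The pair $(1-\chi)Z_i$ has compact support in $B_2$, and $\mathcal D^*\phi_j=0$. Using (5.2), we find

$$\int_{\mathcal A}\phi_j\,\partial_{c_i}\mathcal F_\eta(0,0)=\int_{B_2}\phi_j\,\mathcal D(\chi Z_i)+o(1)=\int_{B_2}\phi_j\,\mathcal DZ_i+o(1)=\delta_{ij}+o(1).$$

Together with Lemma 5.1, this shows that $D\mathcal F_\eta(0,0)$ has a right inverse that is bounded uniformly for small $\eta$. The contraction principle provides a zero $(\zeta,c)$ of $\mathcal F_\eta$ that tends to $(0,0)$ as $\eta\to0$.

For this zero, $Z\to Z_0$ in $C^2(\bar{\mathcal A})$. Thus (5.1) defines a positive modulus in $\mathcal A$ when $\eta$ is small. We extend it by $M(\cdot/\eta)$ in $B_1$ and by the rescaled $\mu_0$ outside $B_2$. Since $\zeta\in H^{l+2}(\mathbb R^2)^2$, the extension belongs to $H^l(B_3)\subset C^k(B_3)$.

Finally, we add back to $Z$ the elements of $\mathcal P$ removed from the exterior potentials and return to the original variables. We obtain a modulus $\mu$ and a displacement $u\in g+V_0$ that equals $u(\mu_0)+\sum c_iv_i$ outside $B_{2\eta}$. The new stress differs from the stress of the exterior solution, which balances $f$ on $V_0$, by a compactly supported divergence-free tensor. Hence (2.1) holds, and $u=u(\mu)$.

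In $\omega=B_\eta$, the field $u$ is a rescaled copy of $u_*$ plus a rigid motion. The space $\mathcal N_k$ depends only on the strain, so Theorem 3.1 applies. □

## 6. CONSEQUENCES FOR THE THREE OPTIMIZATION FORMULATIONS

Let $\bar z$ and $\hat z$ be the displacement and pressure data. For the present model, the objectives of [6], with the pressure term omitted from the OLS, are

$$J_O(\ell)=\tfrac12\|u(\ell)-\bar z\|^2,\qquad J_E(\ell)=\int_\Omega\ell\,|\varepsilon(u(\ell)-\bar z)|^2,$$

$$J_M(\ell)=J_E(\ell)+\int_\Omega\big(p(\ell)-\hat z\big)\operatorname{div}\big(u(\ell)-\bar z\big).$$

**Corollary 6.1.** *Let $\bar z=u(\mu^\dagger)$, let $\hat z$ be arbitrary, and let $J$ be any of these objectives. Then $J$ attains its minimum value, zero, at every modulus in $\mu^\dagger+\mathcal N_k(\bar z,\omega)$.*

*Suppose further that the load and $\mu^\dagger$ are those of Theorem 3.2, and that the admissible set contains the constant $1$. For every $\alpha>0$, each global minimizer of $J+\alpha\,\mathrm{TV}$ is constant. For any norm $\|\cdot\|_H$, the only global minimizer of $J(\ell)+\alpha\|\ell-1\|_H^2$ is $\ell=1$.*

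*Proof.* Since $\operatorname{div}(u(\ell)-\bar z)=0$, we have $J_M=J_E\ge0$. The first assertion follows from Lemma 2.1(i). In the setting of Theorem 3.2, both $J$ and the regularizer vanish at $\ell=1$. Hence the regularizer vanishes at every global minimizer. □

Thus, from exact data generated by an inclusion of any prescribed contrast, each formulation can return homogeneous tissue. The MOLS does so even when it is given the exact pressure. By Lemma 2.1(iii), the pressure itself does change, so an OLS objective that includes pressure data distinguishes the two media.

**Remark 6.1.** Lemma 2.1(ii) shows that an inclusion that only stiffens the tissue cannot be invisible where the strain is nonzero. Our construction gives every finite order of smoothness, and we do not claim $C^\infty$ inclusions. In three dimensions, loads without symmetry are not covered.
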